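\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\paradot}[1]{\par\vspace{1.3ex}\noindent{\bf #1.}}
\newcommand{\leqa}{\stackrel{+}{\le}}
\newcommand{\geqa}{\stackrel{+}{\ge}}
\newcommand{\equa}{\stackrel{+}{=}}
\newcommand{\leqm}{\stackrel{\times}{\le}}
\newcommand{\geqm}{\stackrel{\times}{\ge}}
\newcommand{\X}{\mathcal X}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbf E}
\newcommand{\KM}{K\!M}
\newcommand{\kpm}[2]{K_*(#1|#2{*})}
\newcommand{\kpt}[2]{K_*^t(#1|#2{*})}
\newcommand{\pair}[1]{\langle #1\rangle}
\newcommand{\dep}{\operatorname{dp}}

\title{\bf Two-Sided Information Gain Bounds\\ on Future Prediction Errors}
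\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that Solomonoff's predictor has seen a string $x$ and goes on to predict a continuation $y$ in a computable environment $\mu$. Chernov and Hutter bounded its loss by the monotone conditional complexity of $\mu$ given $x$ plus the complexity of the randomness deficiency $d$ of $x$. This charges for all information that is still missing. We show that only the information actually revealed by $y$ has to be paid for. If reading $y$ lowers the monotone conditional complexity of the pair $(\mu,d)$ by $\Gamma$ bits, then the loss is at most $\Gamma+(1+o(1))\log\Gamma$ plus a depth term that does not depend on $y$. Both corrections are necessary, with their leading coefficients. For every computable environment and every past of positive probability, the loss is also at least $\Gamma$ with high probability, up to corrections of the same kind.
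\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{secInt}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Solomonoff's universal semimeasure $M$ predicts data from any computable measure $\mu$ with a total excess logarithmic loss of at most $K(\mu)+O(1)$ bits \cite{Sol64,Sol78}. Chernov and Hutter asked how much of this loss remains after a string $x$ has been observed. They introduced a complexity $K_*$ that is monotone in its condition and proved \cite[Thm.~7]{CH05} that
\begin{equation}\label{eq:CH}
 \log\frac{\mu(y|x)}{M(y|x)}\;\le\;\kpm{\mu}{x}+K(\lceil d_\mu(x)\rceil)+O(1)
\end{equation}
for all $y$, where $d_\mu(x)=\log(M(x)/\mu(x))$. The bound refines a deficiency conservation theorem that they attribute to An.~Muchnik and A.~Shen. It reappears in the journal version with Schmidhuber \cite{CHS07}, and we know of no published improvement beyond the remarks made there. Subsequent work has studied related stopping time complexities \cite{VP17,APS17}, and has applied a companion bound, which depends on the length of $x$, to prompting \cite{Hou26}.

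The right-hand side of (\ref{eq:CH}) does not involve $y$. It therefore counts features of $\mu$ that show up only beyond the prediction horizon, or only after an event that never occurs. In Bayesian statistics such features are free: the average loss of a mixture is the mutual information between parameter and data (see e.g.\ \cite{HO97}). One would like the same for individual environments and strings. The usual symmetry of algorithmic information is too coarse for this purpose. Its error is logarithmic in the length of $xy$, and so eventually exceeds the whole of (\ref{eq:CH}).

\paradot{What's new}
Let $j$ be the pair formed by $\mu$ and $\lceil d_\mu(x)\rceil$, and consider the \emph{information gain}
\[
 \Gamma\;=\;\kpm{j}{x}-\kpm{j}{xy}.
\]
Our main result (Theorem~\ref{thm:main}) says that for all $\mu$, $x$ and $y$,
\begin{equation}\label{eq:intro}
 \log\frac{\mu(y|x)}{M(y|x)}\;\le\;\Gamma+\log(\Gamma+2)+2\log\log(\Gamma+2)+s+O(\log(s+2)).
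\end{equation}
The term $s$ depends only on $\mu$ and $x$. It is a kind of computational depth: it measures the \emph{description length} of a time bound for the computations involved. Neither $s$ nor $\log(\Gamma+2)$ can be given a coefficient below one. The theorem also has a version without these corrections, which subtracts an ordinary conditional complexity and implies (\ref{eq:CH}).

The gain bounds the loss from below as well. Theorem~\ref{thm:lower} proves this for every computable $\mu$ and every past $x$ of positive probability, however atypical. No identifiability or singularity assumption is made on $\mu$. If the past is also sampled from $\mu$, the deficiency can be omitted from $j$, and a single depth term serves for all times and horizons (Theorem~\ref{thm:typ}).

No bound that is uniform in $y$ can achieve what (\ref{eq:intro}) does. For every $N$ we give an environment in which, with probability at least $1/2$, every such bound stays above $N-O(1)$ forever, while (\ref{eq:intro}) eventually bounds the expected loss on the whole future by $O(K(N))$.

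The main tool is a coding lemma for $K_*$ (Lemma~\ref{lem:coding}). It turns a large posterior weight into a short program that decides for itself when to stop reading the data.

\paradot{Contents}
Sections~\ref{secNot} and~\ref{secSetup} fix the notation and define the depth terms. Section~\ref{secBnd} states the bounds, and Section~\ref{secTight} compares them with (\ref{eq:CH}) and shows that the corrections are needed. Section~\ref{secCode} contains the coding lemma, from which the theorems are derived in Section~\ref{secProof}. Section~\ref{secDisc} lists what remains open.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation \& Definitions}\label{secNot}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Standard facts about $K$ and $M$ can be found in \cite{LV}.

\paradot{Strings and numbers}
The alphabet $\X\supseteq\{0,1\}$ is finite. A string $z\in\X^*$ has length $\ell(z)$ and prefixes $z_{1:n}$, and $\epsilon$ is the empty string. We write $u\sqsubseteq z$ if $z$ is a prolongation of $u$, possibly $u$ itself. Finite objects are identified with natural numbers, and $\pair{i,d}$ is a computable bijection from $\N\times\Z$ to $\N$.

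\paradot{Asymptotic notation}
Logarithms are binary. The signs $\leqa$ and $\leqm$ denote inequality up to an additive and a multiplicative constant. Constants depend only on the alphabet and the reference machines, unless we say otherwise. For real $a\ge0$ put
\[
 \phi(a)\;:=\;\log(a+2)+2\log\log(a+2).
\]
This function is increasing and concave. It satisfies $\phi(a+a')\leqa\phi(a)+\phi(a')$, $\phi(2a)\leqa\phi(a)$, and $\sum_{m\ge0}2^{-\phi(m)}<2$.

\paradot{Semimeasures}
A semimeasure is a function $\rho:\X^*\to[0,\infty)$ with $\sum_{a\in\X}\rho(za)\le\rho(z)$. It is convenient to allow any finite \emph{mass} $\rho(\epsilon)$. A measure has mass one and satisfies the condition with equality. We write $\rho(y|x)=\rho(xy)/\rho(x)$. A real function is \emph{enumerable} if it is computably approximable from below.

A set $S\subseteq\X^*$ is \emph{open} if it is closed under prolongation. For such $S$ let
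\[
 \rho[S](z)\;:=\;\sup_B\sum_{v\in B}\rho(v),
\]
where $B$ ranges over the finite prefix-free sets of prolongations of $z$ that lie in $S$. For $z\in S$ this is $\rho(z)$. For $z\notin S$ it is the sum of $\rho(v)$ over the minimal elements $v\sqsupseteq z$ of $S$. Thus $\rho[S]\le\rho$ is a semimeasure, it is monotone in $\rho$ and $S$, and it is enumerable if $\rho$ and $S$ are.

\paradot{Prefix complexity and Solomonoff's prior}
$K$ is prefix complexity. The complexity of a computable function is that of its simplest program. The coding theorem says that $K(j)\leqa-\log W(j)$ for any fixed enumerable $W\ge0$ with finite sum; it also holds with a condition.

$M(z)$ is the probability that the output of a universal monotone machine on random input begins with $z$, and $\KM=-\log M$. Stopping the machine after $t$ steps gives a rational-valued computable semimeasure $M_t\le M$. Note that $M_t(\epsilon)=M(\epsilon)=1$. If a semimeasure $\nu$ of mass $O(1)$ is enumerated by a self-delimiting program of length $\sigma$, then
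\begin{equation}\label{eq:dom}
 \nu(z)\;\leqm\;2^\sigma M(z).
\end{equation}

\paradot{Complexity monotone in conditions}
We use Definition~6 of \cite{CH05}. A \emph{twice prefix machine} has a binary program tape and a data tape. Both are read one way and have no end markers. The notation $U(p,u)=j$ means that the machine prints $j$ and halts, having read exactly $p$ and $u$. For a fixed optimal machine $U$,
\[
 \kpm{j}{z}\;:=\;\min\{\ell(p): U(p,u)=j\text{ for some }u\sqsubseteq z\}.
\]
This does not increase when $z$ is prolonged, and $\kpm{j}{\epsilon}\equa K(j)$. The programs that halt on prefixes of a given $z$ form a prefix-free set, so
\begin{equation}\label{eq:kraft}
 \sum_j2^{-\kpm{j}{z}}\;\le\;1.
\end{equation}
Allowing only computations of at most $t$ steps gives $\kpt{j}{z}\in\{0,\dots,t,\infty\}$. Define the open sets
\[
 E_{j,b}:=\{z:\kpm{j}{z}\le b\},\qquad E^t_{j,b}:=\{z:\kpt{j}{z}\le b\}.
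\]
From $t$ one can compute the finite set $O_t$ of all outputs of such computations. The minimal elements of $E^t_{j,b}$ have length at most $t$ and can be computed too.

\paradot{Computable measures and their codes}
Fix a standard enumeration $(\mu^i)$ of the enumerable semimeasures of mass at most one. Let $\mu^i_t(z)\ge0$ be computable rationals that increase to $\mu^i(z)$, and put
\[
 \bar\mu^i_t(z)\;:=\;1-\sum_{v\in\X^{\ell(z)}\setminus\{z\}}\mu^i_t(v)\;\ge\;\mu^i(z).
\]
If $\mu^i$ is a measure, these numbers decrease to $\mu^i(z)$. As in \cite{CH05}, a \emph{computable measure} is a measure $\mu=\mu^i$ for which $\mu(z)=0$ is decidable. It comes with a code $i$, and complexities of $\mu$ are those of $i$. The theorems hold for every choice of code.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Setup}\label{secSetup}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

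\paradot{Future loss}
Let $\mu$ be a computable measure and let $\mu(xy)>0$. The loss of $M$ on $y$ after $x$ is
\[
 L_\mu(y|x)\;:=\;\log\frac{\mu(y|x)}{M(y|x)}\;=\;d_\mu(x)-d_\mu(xy),
 \qquad d_\mu(z):=\log\frac{M(z)}{\mu(z)}.
\]
Probabilities and expectations refer to a sequence $\omega$ drawn from $\mu$. Such a sequence is Martin-L\"of random iff $d_\mu(\omega_{1:n})$ is bounded. For $\ell(x)=l$ let
\[
 D_{l+1:n}(x)\;:=\;\E[L_\mu(\omega_{l+1:n}|x)\mid x].
\]
This is nondecreasing in $n$, and its limit is written $D_{l+1:\infty}(x)$. Up to a factor $\ln2$, it is the quantity used in \cite[Sec.~3]{CH05} to bound cumulative squared error, Hellinger distance and squared Bayes regret.

\paradot{Clocks}
Let $\tau:\N^2\to\N$ be total and computable. A string $z$ of length $n$ \emph{passes} for $i$ if
\[
 \bar\mu^i_{\tau(i,n)}(z)\;\le\;(1+2^{-n-2})\,\mu^i_{\tau(i,n)}(z).
\]
We call $\tau$ a \emph{clock} for $\mu=\mu^i$ if all $z$ with $\mu(z)>0$ pass for $i$. Every computable measure has a clock, obtained by waiting until these strings pass.

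Any $\tau$ gives computable substitutes for all the $\mu^i$ at once. Put $\theta_n=\frac12+2^{-n-1}$. For $\ell(z)=n$ let $\tilde\mu^i(z):=\theta_n\mu^i_{\tau(i,n)}(z)$ if all prefixes of $z$ pass for $i$, and let $\tilde\mu^i(z):=0$ otherwise. Since $(1+2^{-n-2})\theta_{n+1}\le\theta_n$, in the first case we have
\[
 \sum_a\tilde\mu^i(za)\;\le\;\theta_{n+1}\mu^i(z)\;\le\;\tilde\mu^i(z).
\]
So the $\tilde\mu^i$ are rational-valued semimeasures, uniformly computable from $\tau$, and
\begin{equation}\label{eq:tilde}
 \tilde\mu^i\le\mu^i\ \text{ for all }i,\qquad
 \tilde\mu^i\ge\tfrac12\mu^i\ \text{ if $\tau$ is a clock for }\mu^i.
\end{equation}

\paradot{Depth}
A \emph{minorant} is a computable rational-valued semimeasure $\rho\le M$, for example $M_t$. The following definition adapts the busy beaver depth and coarse sophistication of Antunes and Fortnow \cite{AF09} to our setting; see also \cite{Ben88,Bau10}.

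\begin{definition}\label{def:depth}
The \emph{clock complexity} $c(\mu)$ is the least $K(\tau)$ over all clocks for $\mu$. The \emph{depth} of an object $j$ together with a string $z$ is
\[
 \dep(j,z)\;:=\;\min_{t,\rho}\Big\{K(t,\rho)+\big[\kpt{j}{z}-\kpm{j}{z}\big]+\log\frac{M(z)}{\rho(z)}\Big\},
\]
where $t\in\N$ and $\rho$ is a minorant.
\end{definition}

All three summands are nonnegative, and the minimum is finite and attained. The next lemma indicates how small these terms usually are.

An \emph{effective family} consists of measures $\mu_r=\mu^{i(r)}$, $r\in\{0,1\}^*$, such that $r\mapsto i(r)$ is computable and injective with decidable range, and $\mu_r(z)=0$ is decidable in $(r,z)$. Injectivity and decidability of the range can be arranged by padding. The Markov chains of all orders with rational parameters are one example.

\begin{lemma}\label{lem:small}
\begin{enumerate}
\item[(i)] Let $f:\N\to\N$ be computable, nondecreasing and unbounded. If $\kpt{j}{z}=\kpm{j}{z}$ and $M_t(z)\ge M(z)/2$, then $\dep(j,z)\leqa f(t)$, with a constant depending on $f$.
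\item[(ii)] If $\omega$ is Martin-L\"of random for a computable measure, then $\sup_n\dep(j,\omega_{1:n})<\infty$ for each $j$.
\item[(iii)] In an effective family, $c(\mu_r)=O(1)$. For all but a fraction $2^{-a}$ of the $r\in\{0,1\}^N$ we have $\dep(i(r),\epsilon)\leqa a+2K(N)$. The constants depend on the family.
\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ Let $t'$ be least with $f(t')>f(t)$. Then $t'>t$ and $K(t')\leqa K(f(t))\leqa f(t)$. Use the pair $(t',M_{t'})$.

$(ii)$ Let $\mu^i$ be the measure and fix a clock for it. Take $t$ with $\kpt{j}{\epsilon}<\infty$, and $\rho=q\tilde\mu^i$ with a rational $q>0$ such that $q\mu^i\le M$. By (\ref{eq:tilde}), all three summands are bounded along $\omega$.

$(iii)$ A common clock checks whether its first argument is some $i(r)$, and if so waits until all strings of the given length and of positive probability pass. Next, fix any computable map $r\mapsto j(r)$. There is a constant $C$ with $\kpm{j(r)}{\epsilon}\le N+K(N)+C$ whenever $\ell(r)=N$. Given a shortest program for $N$, we can wait until all these $2^N$ inequalities are confirmed. This gives a $t$ with
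\begin{equation}\label{eq:wait}
 K(t)\leqa K(N),\qquad \kpt{j(r)}{\epsilon}\leqa N+K(N)\quad\text{for all }r\in\{0,1\}^N.
\end{equation}
Take $j(r)=i(r)$ and $\rho=M_0$. By (\ref{eq:kraft}), $\kpm{i(r)}{\epsilon}\ge N-a$ for all but a fraction $2^{-a}$ of the $r$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Information Gain Bounds}\label{secBnd}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paradot{Upper bounds}
The \emph{gain} about $j$ from reading $y$ after $x$ is
\[
 \Gamma_j(y|x)\;:=\;\kpm{j}{x}-\kpm{j}{xy}.
\]
It is nonnegative, it does not decrease when $y$ is prolonged, and it is at most $\kpm{j}{x}$. For infinite $y$ it is defined as a limit. The three theorems of this section are proved in Section~\ref{secProof}.

\begin{theorem}\label{thm:main}
Let $\mu=\mu^i$ be a computable measure and let $\mu(xy)>0$. Put $j=\pair{i,\lceil d_\mu(x)\rceil}$, $\Gamma=\Gamma_j(y|x)$ and $s=\dep(j,x)+c(\mu)$. Then
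\begin{align*}
 (i)\qquad& L_\mu(y|x)\;\leqa\;\kpm{j}{x}-K\big(j\,\big|\,xy,\lceil\KM(xy)\rceil\big),\\
 (ii)\qquad& L_\mu(y|x)\;\le\;\Gamma+\phi(\Gamma)+s+O(\log(s+2)).
\end{align*}
\end{theorem}

Concatenating programs gives $\kpm{j}{x}\leqa\kpm{\mu}{x}+K(\lceil d_\mu(x)\rceil)$, so $(i)$ implies (\ref{eq:CH}). The principal statement is $(ii)$, where the same complexity appears at both ends of $y$. Its logarithmic correction depends on the gain alone, however large the two complexities are. Because of the corrections, $(ii)$ can exceed $(i)$, and one may always use the smaller of the two.

The deficiency belongs in $j$ because it, too, can be learned from $y$. Let $\mu$ be uniform on binary sequences and let $x=0^l$, so that $d_\mu(x)\equa l$ and $\kpm{j}{x}\equa K(l)$. If the next symbol is $1$, a program can read off $l$. The gain is then $K(l)+O(1)$, and so is the loss. If the next symbol is $0$, both are $O(1)$. The bound (\ref{eq:CH}) is $K(l)+O(1)$ in either case.

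\paradot{Lower bound}
A continuation that is atypical for $\mu$ can have very negative loss, so a converse has to be probabilistic. It needs no assumption on the past.

\begin{theorem}\label{thm:lower}
Let $\mu$ be a computable measure, let $\mu(x)>0$, let $j$ be any object, and let $0<\delta<1$. With $\mu(\cdot|x)$-probability at least $1-\delta$, every prefix $y$ of the continuation satisfies
\[
 L_\mu(y|x)\;\geqa\;\Gamma-2\phi(\Gamma)-3\dep(j,xy)-\log\tfrac1\delta,
 \qquad\text{where }\Gamma=\Gamma_j(y|x).
\]
\end{theorem}

Thus, up to the corrections, the loss is at least the gain about any fixed object, and it is at most the gain about the object of Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:exp}
Let $j$ and $s$ be as in Theorem~\ref{thm:main}, let $l=\ell(x)\le n\le\infty$, and put $G=\E[\Gamma_j(\omega_{l+1:n}|x)\mid x]$. Then
\[
 D_{l+1:n}(x)\;\le\;G+\phi(G)+s+O(\log(s+2)).
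\]
For finite $n$ we also have $D_{l+1:n}(x)\geqa G-2\phi(G)-3\,\E[\dep(j,\omega_{1:n})\mid x]$.
\end{corollary}

\begin{proof}
Take expectations in Theorem~\ref{thm:main}$(ii)$ and use the concavity of $\phi$. Monotone convergence gives the case $n=\infty$. The lower bound follows in the same way from Theorem~\ref{thm:lower}, since a random variable that exceeds $\log\frac1\delta$ with probability at most $\delta$, for every $\delta$, has expectation at most $1/\ln2$.
\end{proof}

\paradot{Typical pasts}
Let $w_\mu(z):=2^{-K(\mu)}\mu(z)/M(z)$ be the posterior weight of $\mu$. It is pointed out in \cite[Sec.~8]{CH05} that $-\log w_\mu(z)$ need not be close to $K(\mu|z)$. On typical data it is close to $\kpm{\mu}{z}$, with an error that does not grow with the length.

\begin{theorem}\label{thm:typ}
Let $\mu=\mu^i$ be a computable measure. Put $s_\mu=\dep(i,\epsilon)+c(\mu)$, $\Delta(k)=\phi(k)+s_\mu+2\log(s_\mu+1)$, and $k_n=\kpm{\mu}{\omega_{1:n}}$. With probability at least $1-\delta$, for all $n$,
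\begin{equation}\label{eq:post}
 k_n-\Delta(k_n)\;\leqa\;-\log w_\mu(\omega_{1:n})\;\leqa\;k_n+\log\tfrac1\delta,
\end{equation}
and consequently, for all $l\le n$,
\[
 \big|L_\mu(\omega_{l+1:n}|\omega_{1:l})-(k_l-k_n)\big|\;\leqa\;\Delta(k_l)+\log\tfrac1\delta.
\]
The left inequality in (\ref{eq:post}) holds whenever $\mu(\omega_{1:n})>0$.
\end{theorem}

By Lemma~\ref{lem:small}$(iii)$, for most $N$-bit parameters of an effective family the error is $O(\log N)+\log\frac1\delta$, simultaneously on all segments of the sequence.

The theorem also measures the slack in Solomonoff's original bound. We have $L_\mu(z|\epsilon)=K(\mu)+\log w_\mu(z)$. Taking expectations in (\ref{eq:post}) and writing $\bar k=\E[\lim_nk_n]$, we obtain
\[
 K(\mu)-\bar k\;\leqa\;D_{1:\infty}(\epsilon)\;\leqa\;K(\mu)-\bar k+\Delta(\bar k).
\]

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples and Tightness}\label{secTight}
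%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paradot{Why the bound has to depend on the continuation}
One could try to improve (\ref{eq:CH}) by finding a smaller function of $\mu$ and $x$. No such function can go below $\sup_yL_\mu(y|x)$. The new bound can, and by an arbitrary amount.

\begin{lemma}\label{lem:sep}
For every $N\ge1$ there is a computable measure $\mu$ with $\mu(0^\infty)\ge\frac12$ such that $\sup_yL_\mu(y|0^l)\geqa N$ for all $l$, whereas for all large $l$ the upper bound of Corollary~\ref{cor:exp} on $D_{l+1:\infty}(0^l)$ is $O(K(N))$.
\end{lemma}

\begin{proof}
We use Solovay's construction of a computable upper bound on $K$ that is tight infinitely often (see \cite{BD09}). Put $q_n=2^{-\ell(p)-1}$ if $n$ encodes a pair $(p,t)$ such that the reference prefix machine halts on $p$ after exactly $t$ steps. Otherwise put $q_n=0$. Then $q_n$ is computable and $\sum_nq_n\le\frac12$. If $p$ is a shortest program for its output, then $K(n)\geqa\ell(p)$. The strings $0^n1$ form a prefix-free set, so the coding theorem gives
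\begin{equation}\label{eq:solovay}
 q_n\;\geqm\;2^{-K(n)}\;\geqm\;M(0^n1)\qquad\text{for infinitely many }n.
\end{equation}

Let $\mu_r$ give probability $q_n$ to the sequence $0^n1r0^\infty$, and the remaining probability to $0^\infty$. This is an effective family. For each $n$, some $r\in\{0,1\}^N$ has $M(0^n1r)\le2^{-N}M(0^n1)$. Fix an $r$ that has this property for infinitely many of the $n$ in (\ref{eq:solovay}), and let $\mu=\mu_r$. Both $M(0^l)$ and $\mu(0^l)$ lie between a positive constant and $1$. Hence for such $n\ge l$,
\[
 L_\mu(0^{n-l}1r|0^l)\;\equa\;\log\frac{q_n}{M(0^n1r)}\;\geqa\;N.
\]

Now let $x=0^l$ and $j=\pair{i(r),d}$, where $d=\lceil d_\mu(x)\rceil$ lies in a fixed finite set. By Theorem~\ref{thm:main}$(i)$, $\kpm{j}{x}\geqa N$. Apply (\ref{eq:wait}) to the map $r\mapsto\pair{i(r),d}$, and take as minorant a fixed multiple of the point mass at $0^\infty$. This gives $s\leqa2K(N)$.

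A machine can supply zeros to $U$ without reading its own data tape, so $\kpm{j}{0^m}\equa\kpm{j}{\epsilon}$ for all $m$. The gain is therefore $O(1)$ if the continuation is $0^\infty$. Otherwise it is $O(N)$, and this case has conditional probability at most $2\sum_{n\ge l}q_n$, which tends to zero. Thus $G=O(1)$ for large $l$.
\end{proof}

In this example (\ref{eq:CH}) forces $\kpm{\mu}{0^l}\geqa N$ for all $l$ and all codes of $\mu$. Scaling the $q_n$ replaces $\frac12$ by any fixed probability below one. So the expectation voiced in \cite[Sec.~8]{CH05}, that this complexity eventually falls below an absolute constant on most sequences, fails in general; compare the non-identifiability results of \cite{BFMS}. The gain behaves better. Along a random sequence $\lceil d_\mu\rceil$ takes finitely many values, and for each of them $\kpm{j}{\omega_{1:n}}$ is eventually constant. Hence the gain is zero on every segment that starts late enough.

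\paradot{The corrections are necessary}
The next lemma treats the depth term and the logarithmic term separately. The waiting game in its first part is of the kind used by Bauwens \cite{Bau14} to refute additivity of online complexity.

\begin{lemma}\label{lem:tight}
Let $x=\epsilon$. For every $N\ge1$, each of the following holds for some deterministic computable $\mu$ and some $y$ with $\mu(y)=1$, in the notation of Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(i)] $L_\mu(y|x)\ge N$, \ $\Gamma\leqa K(N)$, \ and $s\leqa N+K(N)$.
\item[(ii)] $L_\mu(y|x)\geqa\Gamma+\log N-K(N)$, \ $\Gamma\leqa N+K(N)$, \ and $s\leqa2K(N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use the effective family in which $\mu_r$ is the point mass at $r0^\infty$. Since $d_{\mu_r}(\epsilon)=0$, the relevant object is $j(r)=\pair{i(r),0}$.

$(i)$ Start with $v=\epsilon$ and repeat the following round. Put $r=v0$, and wait until one of the inequalities
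\[
 \kpm{j(r)}{r}<N,\qquad M(r)>2^{-N}
\]
is confirmed. If it is the first, replace $v$ by $r1$. Otherwise replace $v$ by $v1$.

The strings $r$ from rounds of the first kind are distinct prefixes of all later $v$. By (\ref{eq:kraft}) there are fewer than $2^N$ of them. The strings from rounds of the second kind form a prefix-free set, so there are fewer than $2^N$ of these too. Hence one of the first $2^{N+1}$ rounds never ends.

Let $r$ be the string of that round, and take $\mu=\mu_r$ and $y=r$. Then $L_\mu(y|\epsilon)=\KM(r)\ge N$ and $\kpm{j(r)}{y}\ge N$. The number of the round together with $N$ determines $r$, so $\kpm{j(r)}{\epsilon}\leqa N+K(N)$. This bounds $\Gamma$. To bound $s$, take $\rho=M_0$ and let $t$ be the running time of a shortest program for $j(r)$.

$(ii)$ Sum (\ref{eq:kraft}) over $z\in\{0,1\}^N$. For $r\in\{0,1\}^N$ and $0\le m<N$, exactly $2^{N-m-1}$ of these $z$ have $r_{1:m}$ as their longest common prefix with $r$. By monotonicity,
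\[
 \sum_{r,m}2^{N-m-1-\kpm{j(r)}{r_{1:m}}}\;\le\;2^N.
\]
Choose $r$ and $m$ uniformly. Each of the variables
\[
 N2^{N-m-1-\kpm{j(r)}{r_{1:m}}},\qquad 2^mM(r_{1:m}),\qquad 2^{N-\kpm{j(r)}{\epsilon}}
\]
has expectation at most one. By Markov's inequality, all three are at most $4$ for some $(r,m)$.

Take $\mu=\mu_r$ and $y=r_{1:m}$. The first bound and (\ref{eq:wait}) give $\Gamma\leqa m-\log N+K(N)$. The second gives $L_\mu(y|\epsilon)\ge m-2$. The third and (\ref{eq:wait}) give $s\leqa2K(N)$.
\end{proof}

Let $N$ run through the powers of two, so that $K(N)=O(\log\log N)$. Part $(i)$ shows that the coefficient of $s$ in (\ref{eq:intro}) cannot be lowered, even if $\Gamma$ is multiplied by a large constant. Part $(ii)$ shows that the coefficient of $\log(\Gamma+2)$ cannot be lowered, even if $s$ is multiplied by a large constant.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
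\section{Coding Properties of $K_*$}\label{secCode}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We need to pass from programs to semimeasures and back. The first direction is an integrated form of Kraft's inequality.

\begin{lemma}\label{lem:kraft}
For every semimeasure $\rho$ and every $z$,
\[
 \sum_j\sum_{b\ge0}2^{-b}\rho[E_{j,b}](z)\;\le\;2\rho(z).
\]
\end{lemma}

\begin{proof}
Starting at $z$, hand the unused mass of each node to its child ending in $0$. This produces a Borel measure $\rho'$ of total mass $\rho(z)$ on the infinite prolongations of $z$, which gives the cylinder of each $v\sqsupseteq z$ mass at least $\rho(v)$. So $\rho[E_{j,b}](z)$ is at most the $\rho'$-measure of the sequences that have a prefix in $E_{j,b}$. For any one sequence, the sum of $2^{-b}$ over the pairs $(j,b)$ for which it has such a prefix is at most $2$, by (\ref{eq:kraft}) and monotone convergence. Integrate with respect to $\rho'$.
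\end{proof}

For the other direction, suppose that a hypothesis has posterior weight $2^{-k}$ after $z$. A program that knew where $z$ ends could name it with $k$ bits. A twice prefix machine does not know this, and many other hypotheses may have reached the same weight at earlier times. We let it count through all of them. The count is large only on an exponentially small set of strings. On that set $M$ is much larger than the mixture, and this surplus pays for the longer count.

\begin{lemma}[Coding lemma]\label{lem:coding}
Suppose that a self-delimiting program of length $\sigma$ lists a finite set $H$ and computes, for each $\eta\in H$, an object $j_\eta$, an integer $b_\eta$ and a rational-valued semimeasure $P_\eta$. Suppose that $\xi:=\sum_{\eta\in H}P_\eta\le C_0M$. If $P_\eta(z)\ge2^{-h}M(z)$ for a real number $h$, then
\[
 \kpm{j_\eta}{z}\;\leqa\;h+\phi(|h-b_\eta|)+\sigma+2\log(\sigma+1).
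\]
The constant depends on $C_0$ but not on the program.
\end{lemma}

The free choice of $b_\eta$ is what makes the correction in Theorem~\ref{thm:main} logarithmic in the gain.

\begin{proof}
\emph{Step 1: calls and prices.}
Put $\pi_m=2^{-\lceil\phi(|m|)\rceil-2}$, so that $\sum_{m\in\Z}\pi_m\le1$. If $P_\eta(v)>0$, the \emph{level} of $\eta$ at $v$ is the nonnegative integer $\lceil\log(\xi(v)/P_\eta(v))\rceil$. We say that $(\eta,k)$ is \emph{called} at $v$ if $\eta$ has level $k$ at $v$ and at no proper prefix of $v$. The \emph{price} of this call is $2^{-k}\pi_{k-b_\eta}$.

There are at most $|H|$ calls at each node, and they can be computed. Let $R(v)$ be their total price, and let $A(z)=\sum_{v\sqsubseteq z}R(v)$. At a call we have $2^{-k}\xi(v)\le P_\eta(v)$, and therefore $R(v)\le1$. The nodes at which a given pair is called form a prefix-free set. Hence for every $u$,
\begin{equation}\label{eq:carleson}
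 \sum_{v\sqsupseteq u}R(v)\xi(v)\;\le\;\sum_{\eta,k}\pi_{k-b_\eta}P_\eta(u)\;\le\;\xi(u).
\end{equation}

\emph{Step 2: a large total price makes $M$ large.}
We apply to (\ref{eq:carleson}) the stopping argument familiar from the John--Nirenberg inequality \cite{JN61}. For integers $e\ge0$ let $F_e=\{v:A(v)\ge5e\}$. These sets are open and uniformly decidable.

Let $u$ be a minimal element of $F_e$. Since $R\le1$, we have $A(u)\le5e+1$. Let $Z$ be the set of minimal elements of $F_{e+1}$ that prolong $u$. Each $z'\in Z$ has $A(z')-A(u)\ge4$, and $Z$ is prefix-free, so
\[
 4\sum_{z'\in Z}\xi(z')
 \;\le\;\sum_{z'\in Z}\xi(z')\sum_{u\sqsubseteq v\sqsubseteq z'}R(v)
 \;\le\;\sum_{v\sqsupseteq u}R(v)\xi(v)\;\le\;\xi(u).
\]
Summing over $u$ and using induction on $e$, we get $\xi[F_e](\epsilon)\le4^{-e}C_0$. Thus $\sum_e2^e\xi[F_e]$ is a semimeasure of mass at most $2C_0$. It is enumerable from the given program. By (\ref{eq:dom}),
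\begin{equation}\label{eq:surplus}
 M(z)\;\geqm\;2^{e-\sigma}\xi(z),\qquad\text{where }e=\lfloor A(z)/5\rfloor.
\end{equation}

\emph{Step 3: the machine.}
We use arithmetic coding. Along a data sequence, order the calls by their nodes, and calls at the same node by the order of $H$. Assign to them consecutive half-open intervals of the real line, starting at $0$, whose lengths are their prices. The interval of a call at $v$ is computable from $v$.

The machine first reads the given program and a self-delimiting code of an integer $a\ge0$, and sets $I=[a,a+1)$. It then treats the calls in order. It reads a new data symbol only when all calls at the current node have been treated. For a call $(\eta,k)$ with interval $[\alpha,\beta)$ it acts as follows.
\begin{itemize}
\item If $I\subseteq[\alpha,\beta)$, it prints $j_\eta$ and halts.
\item If $I\subseteq[\beta,\infty)$, it goes on to the next call.
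\item Otherwise it reads a program bit, replaces $I$ by the corresponding half, and repeats the test.
\end{itemize}
This is one fixed twice prefix machine.

Now let $\eta$, $z$ and $h$ be as in the statement, and let $k$ be the level of $\eta$ at $z$. The pair $(\eta,k)$ is called at some prefix of $z$. Its price is a power of two, so its interval contains a dyadic interval $I^*$ of half that length. Moreover $I^*\subseteq[a,a+1)$ for an integer $a\le A(z)<5(e+1)$.

Give the machine this $a$, followed by the bits that lead to $I^*$. While it reads these bits, $I\supseteq I^*$. So it cannot halt at an earlier call, and it cannot go past the call $(\eta,k)$. If $I=I^*$, it goes past every earlier call and halts at $(\eta,k)$ without asking for another bit. It therefore prints $j_\eta$ after reading a prefix of our program and a prefix of $z$. Hence
\begin{equation}\label{eq:code}
 \kpm{j_\eta}{z}\;\leqa\;\sigma+2\log(e+1)+k+\phi(|k-b_\eta|).
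\end{equation}

\emph{Step 4: eliminating $k$ and $e$.}
We have $k\le h+1+\log(\xi(z)/M(z))$. By $\xi\le C_0M$ and (\ref{eq:surplus}), there is a constant $C\ge0$ with $k\le h+C$ and $k+e\le h+\sigma+C$. Put $m=h+C-k\ge0$. Then $e\le m+\sigma$ and $|k-b_\eta|\le|h-b_\eta|+m+C$. Up to a constant, the right-hand side of (\ref{eq:code}) is thus at most
\[
 h+\phi(|h-b_\eta|)+\sigma+2\log(\sigma+1)+\big[\phi(m)+2\log(m+1)-m\big].
\]
The bracket is bounded above.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs of Theorems~\ref{thm:main}, \ref{thm:lower} and~\ref{thm:typ}}\label{secProof}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paradot{Proof of Theorem~\ref{thm:main}$(i)$}
We start from the construction of \cite[Sec.~7]{CH05}, which follows a multiple of $\mu$ once the deficiency is known to be large enough. Here we keep the contributions of different $j$ apart.

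For $j=\pair{i,d}$ and integers $b\ge0$, $g\ge1$, let $S_{j,b,g}$ consist of all prolongations of strings $u$ such that
\[
 u\in E_{j,b}\qquad\text{and}\qquad 2^{d-g}\bar\mu^i_t(u)<M(u)\ \text{ for some }t.
\]
These sets are open and uniformly enumerable. With $\gamma_g=1/(g(g+1))$, put
\[
 J_{j,b,g}:=\gamma_g2^{d-g-b}\mu^i[S_{j,b,g}],\qquad
 J_j:=\sum_{b,g}J_{j,b,g},\qquad J:=\sum_jJ_j.
\]
Every minimal element $u$ of $S_{j,b,g}$ lies in $E_{j,b}$ and has $2^{d-g}\mu^i(u)\le M(u)$. So the mass of $J_{j,b,g}$ is at most $\gamma_g2^{-b}M[E_{j,b}](\epsilon)$. By Lemma~\ref{lem:kraft} and $\sum_g\gamma_g=1$, the enumerable semimeasure $J$ has mass at most $2$. Therefore
\begin{equation}\label{eq:J}
 J\;\le\;C_1M
\end{equation}
for an integer constant $C_1$.

Now let $\mu=\mu^i$, $x$, $y$ and $j=\pair{i,d}$ be as in the theorem, and write $L=L_\mu(y|x)$. Since $d\ge d_\mu(x)$,
\begin{equation}\label{eq:dL}
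 2^d\mu(xy)\;\ge\;2^LM(xy).
\end{equation}
Put $b=\kpm{j}{x}$. Since $d-1<d_\mu(x)$ and $\mu$ is a measure, $x\in S_{j,b,1}$. Hence
\[
 J_j(xy)\;\ge\;2^{d-b-2}\mu(xy)\;\ge\;2^{L-b-2}M(xy).
\]
Given a string $z$ and an integer $m$, enumerate the function $j'\mapsto2^{m-1}J_{j'}(z)/C_1$ for as long as its sum stays at most $1$. If $m=\lceil\KM(z)\rceil$, then by (\ref{eq:J}) the enumeration is never cut off. For $z=xy$ and this $m$, the value at $j$ is at least $2^{L-b-3}/C_1$. The conditional coding theorem gives $K(j|xy,m)\leqa b-L$, which is $(i)$.\qed

\paradot{Proof of Theorem~\ref{thm:main}$(ii)$}
The plan is to build a computable version of the same construction and apply the coding lemma to it. Keep $i$, $d$, $j$ and $L$ as above. Let $(t,\rho)$ attain $\dep(j,x)$, and let $\tau$ attain $c(\mu)$. This time put
\[
 b=\kpt{j}{x},\qquad a=b-\kpm{j}{x},\qquad g=\Big\lceil\log\frac{M(x)}{\rho(x)}\Big\rceil+2.
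\]
Then
\begin{equation}\label{eq:budget}
 K(t,\rho)+K(\tau)+a+g\;\le\;s+3.
\end{equation}

Let $H=O_t\times\{0,\dots,t\}$. For $\eta=(j',b')\in H$ with $j'=\pair{i',d'}$, set $j_\eta=j'$ and $b_\eta=b'$. Let $T_\eta$ consist of all prolongations of strings $u$ such that
\begin{equation}\label{eq:switch}
 u\in E^t_{j',b'}\qquad\text{and}\qquad 2^{d'-g}\bar\mu^{i'}_{\tau(i',\ell(u))}(u)<\rho(u).
\end{equation}
This is a decidable open subset of $S_{j',b',g}$. Define
\[
 P_\eta(z)\;:=\;\gamma_g2^{-b'}\cdot
 \begin{cases}
  2^{d'-g}\tilde\mu^{i'}(z)&\text{if }z\in T_\eta,\\
  \rho[E^t_{j',b'}](z)&\text{if }z\notin T_\eta.
 \end{cases}
\]

We check the hypotheses of Lemma~\ref{lem:coding}. Both expressions in the case distinction are semimeasures. At a minimal element of $T_\eta$, condition (\ref{eq:switch}) holds, so the first is at most the second. Hence $P_\eta$ is a semimeasure. It is rational-valued and computable, because $E^t_{j',b'}$ has a computable finite list of minimal elements. The whole family is determined by $t$, $\rho$, $\tau$ and $g$, so it has a program of length
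\begin{equation}\label{eq:sigma}
 \sigma\;\leqa\;K(t,\rho)+K(\tau)+2\log g.
\end{equation}
Finally, $P_\eta\le J_{j',b',g}+2^{-b'}\rho[E_{j',b'}]$ by (\ref{eq:tilde}). Lemma~\ref{lem:kraft} and (\ref{eq:J}) now give $\sum_\eta P_\eta\le(C_1+2)M$, with an absolute constant.

Take $\eta=(j,b)$. We have $x\in E^t_{j,b}$. Since $\tau$ is a clock for $\mu$ and $d<d_\mu(x)+1$,
\[
 2^{d-g}\bar\mu^i_{\tau(i,\ell(x))}(x)\;\le\;2^{d-g+1}\mu(x)\;<\;2^{2-g}M(x)\;\le\;\rho(x).
\]
So $xy\in T_\eta$. By (\ref{eq:tilde}) and (\ref{eq:dL}),
\[
 P_\eta(xy)\;\ge\;2^{L'-b}M(xy),\qquad\text{where }L':=L-g-1-\log(g(g+1)).
\]
If $L'\le0$, then $(ii)$ follows from (\ref{eq:budget}). Otherwise Lemma~\ref{lem:coding} with $h=b-L'$ yields
\[
 \kpm{j}{xy}\;\leqa\;b-L'+\phi(L')+\sigma+2\log(\sigma+1).
\]
In other words, $L'\leqa Y+\phi(L')$ with $Y=\Gamma+a+\sigma+2\log(\sigma+1)$. Since $\phi(L')\leqa L'/2$, we first get $L'\leqa2Y$, and then $L'\leqa Y+\phi(Y)$. By (\ref{eq:budget}) and (\ref{eq:sigma}),
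\[
 Y+(L-L')\le\Gamma+s+O(\log(s+2))\qquad\text{and}\qquad
 \phi(Y)\le\phi(\Gamma)+O(\log(s+2)).
\]
Adding these two estimates proves $(ii)$.\qed

\paradot{Proof of Theorem~\ref{thm:lower}}
We first show that a simple minorant gives little mass to continuations with a large gain. Put $b=\kpm{j}{x}$. Fix $t$ and a minorant $\rho$, and write $\sigma=K(t,\rho)$. We claim that for $0\le k\le\min\{b,t\}$,
\begin{equation}\label{eq:rare}
 \rho[E^t_{j,k}](x)\;\leqm\;2^{-(b-k)+\phi(b-k)+\sigma}(\sigma+1)^2M(x).
\end{equation}
We may assume that the left-hand side is positive. Then $j\in O_t$, and the left-hand side equals $2^{-m}M(x)$ for a real $m\ge0$. If $m>b-k$, the claim is clear. Otherwise take $H=O_t\times\{0,\dots,t\}$, and for $\eta=(j',k')$ put
\[
 j_\eta=j',\qquad b_\eta=k',\qquad P_\eta=2^{-k'}\rho[E^t_{j',k'}].
\]
By Lemma~\ref{lem:kraft} the sum of the $P_\eta$ is at most $2M$. Lemma~\ref{lem:coding}, with $\eta=(j,k)$, $z=x$ and $h=k+m$, gives
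\[
 b\;\leqa\;k+m+\phi(m)+\sigma+2\log(\sigma+1).
\]
Since $\phi(m)\le\phi(b-k)$, this proves (\ref{eq:rare}).

For each such triple $(t,\rho,k)$ put
\[
 \lambda\;=\;\delta\,2^{(b-k)-2\phi(b-k)-2\sigma-C}(\sigma+1)^{-2},
\]
with a constant $C$ to be chosen. Call a continuation \emph{bad} for the triple if it has a prefix $y$ with $xy\in E^t_{j,k}$ and $\mu(y|x)\le\lambda\rho(xy)/M(x)$. Summing over the minimal such $y$ and using (\ref{eq:rare}), we see that this has probability at most
\[
 \lambda\,\frac{\rho[E^t_{j,k}](x)}{M(x)}\;\leqm\;\delta\,2^{-C}2^{-\phi(b-k)}2^{-K(t,\rho)}.
\]
For a large enough constant $C$, the sum over all triples is at most $\delta/2$. In the same way, the probability that some prefix $y$ has $\mu(y|x)\le\frac\delta2M(y|x)$ is at most $\delta/2$.

Suppose that none of these events occurs, and let $y$ be a prefix of the continuation. Let $(t,\rho)$ attain $\dep(j,xy)$, and write the three summands of Definition~\ref{def:depth} as $\sigma$, $a$ and $g$. Put $k=\kpt{j}{xy}\le t$, so that $b-k=\Gamma-a$.

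If $k>b$, then $\Gamma<\dep(j,xy)$, and the assertion follows from $L_\mu(y|x)>\log(\delta/2)$. If $k\le b$, then the continuation is not bad for $(t,\rho,k)$, and so
\[
 L_\mu(y|x)\;>\;\log\lambda-g\;\geqa\;
 \Gamma-2\phi(\Gamma)-\big[a+g+2\sigma+2\log(\sigma+1)\big]-\log\tfrac1\delta.
\]
The bracket is at most $3\dep(j,xy)+O(1)$.\qed

\paradot{Proof of Theorem~\ref{thm:typ}}
Let $(t,\rho)$ attain $\dep(i,\epsilon)$, let $\tau$ attain $c(\mu)$, and put $a=\kpt{i}{\epsilon}-\kpm{i}{\epsilon}$. Let $H$ be the set of $i'$ with $\kpt{i'}{\epsilon}<\infty$, and put
\[
 j_{i'}=i',\qquad b_{i'}=0,\qquad P_{i'}=2^{-\kpt{i'}{\epsilon}}\tilde\mu^{i'}.
\]
The sum of the $P_{i'}$ is at most $\sum_{i'}2^{-\kpm{i'}{\epsilon}}\mu^{i'}\leqm M$. The family has a program of length $\sigma$ with $\sigma+a\leqa s_\mu$.

Let $\mu(z)>0$, $k=\kpm{i}{z}$ and $h=\log(M(z)/P_i(z))$. Then $h\geqa0$, and $h\leqa a-\log w_\mu(z)$ by (\ref{eq:tilde}). If $h<k$, then $\phi(|h|)\leqa\phi(k)$, and Lemma~\ref{lem:coding} gives
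\[
 h\;\geqa\;k-\phi(k)-\sigma-2\log(\sigma+1).
\]
If $h\ge k$, this holds trivially. The left inequality in (\ref{eq:post}) follows.

For the right inequality, put $W(i')=\sum_b2^{-b}M[E_{i',b}](\epsilon)$. This function is enumerable and has sum at most $2$ by Lemma~\ref{lem:kraft}. Hence $W(i)\leqm2^{-K(\mu)}$. For real $m$, let $B$ be the set of minimal strings $u$ with $\mu(u)>0$ and $-\log w_\mu(u)>\kpm{i}{u}+m$. Grouping the elements of $B$ by the value of $\kpm{i}{u}$, we find
\[
 \sum_{u\in B}\mu(u)\;\le\;2^{K(\mu)-m}\sum_{u\in B}2^{-\kpm{i}{u}}M(u)
 \;\le\;2^{K(\mu)-m}W(i)\;\leqm\;2^{-m}.
\]
Taking $m=\log\frac1\delta+O(1)$ completes the proof of (\ref{eq:post}). The bound on the loss follows, since $L_\mu(y|x)=\log w_\mu(xy)-\log w_\mu(x)$ and $k_n\le k_l$.\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}\label{secDisc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

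\paradot{Conclusion}
Complexity monotone in conditions was introduced to bound the future loss of $M$ from above. We have shown that its \emph{decrease} determines that loss from both sides, up to logarithmic and depth terms, provided that the object described is the environment together with the deficiency of the past. The upper bound holds for every continuation, and its leading coefficients are optimal.

\paradot{Open problems}
We do not claim that the coefficients $2$ and $3$ in Theorem~\ref{thm:lower} are optimal. That theorem also uses the depth at $xy$, while the upper bound needs only the depth at $x$. It would be useful to have a lower bound whose corrections are $O(\log(\Gamma+2))$ and a natural depth of the past alone. Finally, all our bounds contain an additive constant, so they say nothing about the rate at which an already small expected loss tends to zero.

\begin{thebibliography}{BFMS14}

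\bibitem[AF09]{AF09}
L.~Antunes and L.~Fortnow.
Sophistication revisited.
\emph{Theory of Computing Systems}, 45(1):150--161, 2009.

\bibitem[APS17]{APS17}
M.~Andreev, G.~Posobin, and A.~Shen.
Plain stopping time and conditional complexities revisited.
arXiv:1708.08100, 2017.

\bibitem[Bau10]{Bau10}
B.~Bauwens.
$m$-sophistication.
arXiv:1001.4687, 2010.

\bibitem[Bau14]{Bau14}
B.~Bauwens.
Asymmetry of the Kolmogorov complexity of online predicting odd and even bits.
In \emph{Proc.\ STACS}, 2014. arXiv:1307.4007.

\bibitem[BD09]{BD09}
L.~Bienvenu and R.~Downey.
Kolmogorov complexity and Solovay functions.
In \emph{Proc.\ STACS}, 2009.

\bibitem[Ben88]{Ben88}
C.~H. Bennett.
Logical depth and physical complexity.
In \emph{The Universal Turing Machine: A Half-Century Survey}, pages 227--257. Oxford University Press, 1988.

\bibitem[BFMS14]{BFMS}
L.~Bienvenu, S.~Figueira, B.~Monin, and A.~Shen.
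Algorithmic identification of probabilities is hard.
arXiv:1405.5139.

\bibitem[CH05]{CH05}
A.~Chernov and M.~Hutter.
Monotone conditional complexity bounds on future prediction errors.
In \emph{Proc.\ ALT}, 2005. arXiv:cs/0507041.

\bibitem[CHS07]{CHS07}
A.~Chernov, M.~Hutter, and J.~Schmidhuber.
Algorithmic complexity bounds on future prediction errors.
\emph{Information and Computation}, 205(2):242--261, 2007. arXiv:cs/0701120.

\bibitem[HO97]{HO97}
D.~Haussler and M.~Opper.
Mutual information, metric entropy and cumulative relative entropy risk.
\emph{Annals of Statistics}, 25(6):2451--2492, 1997.

\bibitem[Hou26]{Hou26}
F.~Hou.
Prompt length and computability in Solomonoff prediction over a finite horizon.
arXiv:2612.26171, 2026.

\bibitem[JN61]{JN61}
F.~John and L.~Nirenberg.
On functions of bounded mean oscillation.
\emph{Communications on Pure and Applied Mathematics}, 14:415--426, 1961.

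\bibitem[LV19]{LV}
M.~Li and P.~Vit\'anyi.
\emph{An Introduction to Kolmogorov Complexity and Its Applications}.
Springer, 4th edition, 2019.

\bibitem[Sol64]{Sol64}
R.~J. Solomonoff.
A formal theory of inductive inference, Part I.
\emph{Information and Control}, 7:1--22, 1964.

\bibitem[Sol78]{Sol78}
R.~J. Solomonoff.
Complexity-based induction systems: Comparisons and convergence theorems.
\emph{IEEE Transactions on Information Theory}, 24:422--432, 1978.

\bibitem[VP17]{VP17}
V.~Vovk and D.~Pavlovic.
Universal probability-free prediction.
\emph{Annals of Mathematics and Artificial Intelligence}, 81:47--70, 2017.

\end{thebibliography}

\end{document}
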